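# A MIDPOINT PROOF OF CONVERGENCE FOR ACCELERATED AND INEXACT FORWARD-BACKWARD ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Villa, Salzo, Baldassarre and Verri for accelerated forward-backward splitting with inexact proximal steps. The objective is the sum of a proper, lower semicontinuous convex function and a convex function with $L$-Lipschitz gradient on a Hilbert space. The stepsizes vary in a compact subinterval of $]0,2/L[$, and the errors, measured through the $\varepsilon$-subdifferential, are $O(1/k^q)$. The theorem states that the iterates form a minimizing sequence if $q>1/2$. When a minimizer exists it also gives rates for the values, which reach $O(1/k^2)$ for $q>3/2$. The proof evaluates one affine minorant of the objective at one point, built from the midpoint of two consecutive auxiliary iterates. It needs neither estimate sequences nor the three-point inequality, and no square has to be completed.

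**Key words.** convex optimization, forward-backward splitting, acceleration, inexact proximal points, affine minorants

**AMS subject classifications.** 90C25, 65K05, 65K10

## 1. Introduction.

Throughout, $\mathcal H$ is a real Hilbert space. We are concerned with the composite problem

$$\inf_{x\in\mathcal H}F(x),\qquad F:=f+g, \tag{P}$$

under two standing assumptions:

H1) the function $g:\mathcal H\to\,]-\infty,+\infty]$ is convex, proper and lower semicontinuous;

H2) the function $f:\mathcal H\to\mathbb R$ is convex and differentiable, and its gradient has Lipschitz constant $L>0$.

The value $F_*:=\inf F$ may be $-\infty$, and minimizers need not exist.

Accelerated forward-backward methods, such as FISTA [4], approach (P) by alternating an extrapolation with a proximal gradient step. For many regularizers the proximal step requires an inner solver, so it is carried out with an error. Villa, Salzo, Baldassarre and Verri [18] introduced a general scheme of this kind, called AIFB, with variable stepsizes and a variable relaxation parameter. Their main result, [18, Theorem 4.4], describes how the decay of the errors governs the convergence of $F(x_k)$. The purpose of this note is to prove that result by a simpler argument.

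### 1.1. Main contributions.

We prove the theorem under its original hypotheses, listed in Theorem 4.1. They allow stepsizes larger than $1/L$, the whole range of the relaxation parameter and, for the statement on minimizing sequences, objectives with no minimizer.

The argument rests on two observations.

- An inexact step from $y$ to $z$, with stepsize $\lambda$, yields an affine function $\ell\le F$ that increases from $z$ towards $y$. Up to the error, $\ell$ has reached the value $F(z)$ after a fraction $\lambda L/2$ of the way.
- If the auxiliary variable moves from $\nu$ to $\hat\nu$ along $-\nabla\ell$, then the value of $\ell$ at the midpoint $(\nu+\hat\nu)/2$, relative to any reference point, is exactly a multiple of a difference of squared distances.

The first observation does not involve the extrapolation. The second does not involve smoothness, stepsizes or errors. They meet at a single point of the segment $[z,y]$, and the upper bound on the relaxation parameter in AIFB says precisely that this point is far enough from $z$.

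The contribution is this derivation. The theorem itself, and the energy inequality (4.2) that we pass through, are not claimed as new.

### 1.2. Related work.

The proof in [18] uses Nesterov's estimate sequences [12], in the form developed for inexact proximal point methods by Güler [7] and by Salzo and Villa [14]. Two of its lemmas are imported from [14].

More direct proofs of such rates follow the energy argument of Beck and Teboulle [4] and Tseng [16]; see also [1]. Errors were brought into that argument by Schmidt, Le Roux and Bach [15] and by Aujol and Dossal [2]. The works closest to ours are those of Barré, Taylor and Bach [3], Salzo [13], and Li and Wang [10]. In particular, [3, Corollary 9] recovers the three rates of [18] for a related method. These three papers assume that a minimizer exists. They also go beyond [18] in directions not pursued here, such as strong convexity, convergence of the iterates and total complexity. Section 5 compares the arguments on their common part.

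Our ingredients have the following origins. Lemma 2.2 is a geometric restatement of the basic inequality in [4, Lemma 2.3] and [18, Lemma 4.1]. Affine minorants are used in the analysis of inexact accelerated methods by Monteiro and Svaiter [11] and by Bello-Cruz, Gonçalves and Krislock [5]. The identity behind Lemma 3.1 is the one by which the implicit midpoint rule preserves quadratic invariants [8]; see [17] for a related use of discrete gradients in optimization. The estimate of the weights in (4.3) is the classical one of [7, 12]. We are not aware of an earlier proof organized around the midpoint evaluation. Everything needed is proved below.

### 1.3. Outline of the paper.

Section 2 recalls the error criterion and constructs the minorant. Section 3 contains the midpoint inequality. Section 4 states the algorithm and proves the theorem. Section 5, on which the proof does not depend, compares it with the earlier ones.

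## 2. Inexact proximal points.

For $\eta\ge0$ and $z\in\operatorname{dom}g$, we write $\zeta\in\partial_\eta g(z)$ when

$$g(z)+\langle\zeta,u-z\rangle-\eta\le g(u)\qquad\text{for all }u\in\mathcal H.$$

The following criterion is the one adopted in [18]. It goes back to Lemaire [9].

**Definition 2.1.** *Given $w\in\mathcal H$, $\lambda>0$ and $\varepsilon\ge0$, the notation $z\approx_\varepsilon\operatorname{prox}_{\lambda g}(w)$ means that $z\in\operatorname{dom}g$ and*

$$\frac{w-z}{\lambda}\in\partial_{\varepsilon^2/(2\lambda)}\,g(z).$$

The exact proximal point qualifies for every $\varepsilon\ge0$, so such a $z$ always exists. About $f$, besides convexity, we need only the descent inequality

$$f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\frac L2\|y-z\|^2, \tag{2.1}$$

which follows from H2) by integrating $\nabla f$ along $[y,z]$.

**Lemma 2.2.** *Let $y\in\mathcal H$, $\lambda>0$, $\varepsilon\ge0$ and $z\approx_\varepsilon\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$. There is an affine function $\ell\le F$, with gradient $\nabla\ell=(y-z)/\lambda$, such that*

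$$F(z)\le\ell\big(z+t(y-z)\big)+\frac{\varepsilon^2}{2\lambda}\qquad\text{for all }t\ge\frac{\lambda L}{2}. \tag{2.2}$$

*Proof.* Put $\zeta=(y-z)/\lambda-\nabla f(y)$ and

$$\ell(u)=\Big[f(y)+\langle\nabla f(y),u-y\rangle\Big]+\Big[g(z)+\langle\zeta,u-z\rangle-\frac{\varepsilon^2}{2\lambda}\Big].$$

The first bracket is at most $f(u)$ by convexity, and the second is at most $g(u)$ by Definition 2.1. Thus $\ell\le F$, and $\nabla\ell=(y-z)/\lambda$. By (2.1), for $t\ge\lambda L/2$,

$$F(z)-\frac{\varepsilon^2}{2\lambda}\le\ell(z)+\frac t\lambda\|y-z\|^2=\ell\big(z+t(y-z)\big).\qquad\square$$

## 3. The midpoint inequality.

The next lemma takes the place of the estimate sequences. It holds for any affine minorant, however obtained. As in [18], a hat marks an updated quantity.

**Lemma 3.1.** *Let $\ell\le F$ be a continuous affine function, and let $x\in\operatorname{dom}F$, $\nu\in\mathcal H$, $A>0$ and $\alpha\in[0,1[$. Set*

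$$\hat A=(1-\alpha)A,\qquad\hat\nu=\nu-\frac{\alpha}{\hat A}\nabla\ell,\qquad p=(1-\alpha)x+\alpha\,\frac{\nu+\hat\nu}{2}.$$

*Then, for every $u\in\operatorname{dom}F$,*

$$\frac{\ell(p)-F(u)}{\hat A}+\frac12\|\hat\nu-u\|^2\le\frac{F(x)-F(u)}{A}+\frac12\|\nu-u\|^2. \tag{3.1}$$

*Proof.* Since $\ell$ is affine and $\alpha\nabla\ell=\hat A(\nu-\hat\nu)$,

$$\begin{aligned}\ell(p)&=(1-\alpha)\ell(x)+\alpha\ell(u)+\hat A\Big\langle\nu-\hat\nu,\ \frac{\nu+\hat\nu}{2}-u\Big\rangle\\&\le(1-\alpha)F(x)+\alpha F(u)+\frac{\hat A}{2}\big(\|\nu-u\|^2-\|\hat\nu-u\|^2\big).\end{aligned}$$

Subtract $F(u)$ and divide by $\hat A=(1-\alpha)A$. $\square$

## 4. Convergence of the general algorithm.

Fix $\underline\lambda\in\,]0,2/L[$ and $a\in\,]0,2-\underline\lambda L[$. Take stepsizes $\lambda_k\in[\underline\lambda,(2-a)/L]$ and tolerances $\varepsilon_k\ge0$. Starting from $A_0>0$ and $x_0=\nu_0\in\operatorname{dom}F$, the algorithm of [18] performs, for $k=0,1,\dots$,

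$$\left|\begin{aligned}
&\text{choose }\alpha_k\in[0,1[\ \text{ so that }\ a_k:=\frac{\alpha_k^2}{(1-\alpha_k)A_k\lambda_k}\in[a,\,2-\lambda_kL]\\
&y_k=(1-\alpha_k)x_k+\alpha_k\nu_k\\
&x_{k+1}\approx_{\varepsilon_k}\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big)\\
&A_{k+1}=(1-\alpha_k)A_k\\
&\nu_{k+1}=\nu_k-\frac{\alpha_k}{A_{k+1}\lambda_k}(y_k-x_{k+1}).
\end{aligned}\right. \tag{AIFB}$$

We call $a_k$ the relaxation parameter. Every $x_k$ lies in $\operatorname{dom}F$, by Definition 2.1. The formulation in [18] also updates a scalar $\delta_k$, which has no effect on the iterates and is omitted here.

**Theorem 4.1** ([18, Theorem 4.4]). *Assume H1) and H2), and let $(x_k)_{k\in\mathbb N}$ be generated by (AIFB) with parameters as above. Suppose that $\varepsilon_k=O(1/k^q)$ for some $q>1/2$. Then $F(x_k)\to F_*$. If moreover $F$ has a minimizer, then*

$$F(x_k)-F_*=\begin{cases}O(1/k^2)&\text{if }q>3/2,\\ O(\log k/k^2)&\text{if }q=3/2,\\ O(1/k^{2q-1})&\text{if }1/2<q<3/2.\end{cases}$$

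*Proof.* Fix $u\in\operatorname{dom}F$ and set $E_k=(F(x_k)-F(u))/A_k+\frac12\|\nu_k-u\|^2$. Let $\ell_k$ be the minorant that Lemma 2.2 attaches to the step from $y_k$ to $x_{k+1}$. Its gradient is $(y_k-x_{k+1})/\lambda_k$, so $A_k$ and $\nu_k$ are updated as in Lemma 3.1, with $x=x_k$. The point $p$ of that lemma is

$$p_k=y_k+\frac{\alpha_k}{2}(\nu_{k+1}-\nu_k)=x_{k+1}+\Big(1-\frac{a_k}{2}\Big)(y_k-x_{k+1}). \tag{4.1}$$

As $1-a_k/2\ge\lambda_kL/2$, inequality (2.2) gives $F(x_{k+1})\le\ell_k(p_k)+\varepsilon_k^2/(2\lambda_k)$. Hence, by (3.1),

$$E_{k+1}\le E_k+\frac{\varepsilon_k^2}{2\lambda_kA_{k+1}}. \tag{4.2}$$

To estimate the weights, note that $a\underline\lambda\le a_k\lambda_k\le\lambda_k(2-\lambda_kL)\le1/L$. Therefore

$$\frac1{\sqrt{A_{k+1}}}-\frac1{\sqrt{A_k}}=\frac{1-\sqrt{1-\alpha_k}}{\sqrt{A_{k+1}}}=\frac{\sqrt{a_k\lambda_k}}{1+\sqrt{1-\alpha_k}}\in\Big[\frac{\sqrt{a\underline\lambda}}{2},\frac1{\sqrt L}\Big]. \tag{4.3}$$

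Adding these increments gives $a\underline\lambda k^2/4\le1/A_k\le Mk^2$ for $k\ge1$, where $M=(A_0^{-1/2}+L^{-1/2})^2$. Summing (4.2), we obtain for $k\ge1$

$$F(x_k)-F(u)\le A_kE_k\le\frac{4}{a\underline\lambda k^2}\Big(|E_0|+\frac{M}{2\underline\lambda}\sum_{i=1}^k i^2\varepsilon_{i-1}^2\Big). \tag{4.4}$$

The last sum is at most a constant times $\sum_{i=1}^k i^{2-2q}$. It is thus $O(1)$, $O(\log k)$ or $O(k^{3-2q})$, according as $q>3/2$, $q=3/2$ or $q<3/2$. Since $q>1/2$, it is always $o(k^2)$. So $\limsup_kF(x_k)\le F(u)$ for every $u\in\operatorname{dom}F$, which means that $F(x_k)\to F_*$. Choosing for $u$ a minimizer in (4.4) gives the three rates. $\square$

**Remark 1.** The decay of the errors entered only after (4.4). Thus $F(x_k)\to F_*$ whenever $\sum_{i=1}^k i^2\varepsilon_{i-1}^2=o(k^2)$, for instance when $\varepsilon_k=o(1/\sqrt k)$. Convexity and lower semicontinuity of $g$ served only to ensure that the inexact steps exist.

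**Remark 2.** One may apply (2.2) at $t=\lambda_kL/2$ and keep the increase of $\ell_k$ from there to $p_k$. This adds the term

$$\frac{2-\lambda_kL-a_k}{2\lambda_kA_{k+1}}\,\|y_k-x_{k+1}\|^2$$

to the left side of (4.2), and recovers the residual estimate of [18, Remark 3].

**Backtracking.** The constant $L$ was used in (2.1), for the pair $(y_k,x_{k+1})$ only, and in the bound $a_k\lambda_k\le1/L$. Suppose that step $k$ uses a number $L_k$ in place of $L$, and that (2.1) holds for this pair with constant $L_k$. If $\lambda_k\ge\underline\lambda$, $a\le a_k\le2-\lambda_kL_k$ and $L_k\ge\underline L>0$ for all $k$, the proof applies unchanged, with $\underline L$ replacing $L$ in (4.3) and in $M$.

## 5. Comparison with other proofs.

The proofs discussed here, ours included, start from convexity, the smoothness of $f$ and the error criterion, and reach an estimate of the type (4.2). They differ in the work done in between.

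*Estimate sequences.* In [18] one builds a sequence of quadratic functions, updates their canonical forms, bounds their minima by induction, and solves a recursion for the accumulated error. This occupies Theorem 3.2, formulas (3.5) and (4.4), Lemmas 3.3, 4.1 and 4.2, and Theorem 4.3 of that paper (in the numbering of its preprint version). Here it is replaced by Lemma 2.2, Lemma 3.1 and the identity (4.1).

*The three-point inequality.* The energy proofs based on [13, Lemma 3.3] or [10, Theorem 2.21] first expand a square to obtain, in the setting of Lemma 2.2,

$$F(z)-F(w)\le\frac1{2\lambda}\Big(\|y-w\|^2-\|z-w\|^2-(1-\lambda L)\|y-z\|^2+\varepsilon^2\Big). \tag{5.1}$$

The standard continuation takes $w=(1-\alpha_k)x_k+\alpha_ku$, invokes the convexity of $F$, and rewrites the distances in terms of $\nu_k$ and $\nu_{k+1}$. The short argument in moving coordinates presented in [6, Section 4.5], for exact gradient steps, follows the same pattern. When $a_k=1$ the rewriting is a rescaling. For the other values allowed in Theorem 4.1 one has instead

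$$\alpha_k(\nu_{k+1}-u)=(1-a_k)(y_k-w)+a_k(x_{k+1}-w).$$

A second quadratic identity is then required, and its remainder has to be combined with that of (5.1). The midpoint argument uses a single difference of squares, which leaves no remainder, and it treats all values of $a_k$ alike.

*Weighted sums.* A third route adds the basic inequalities with suitable weights, completes a square, and checks the signs of the leftover coefficients. This is done in [1] for exact steps. It is done in [3, Theorem 6] for a more general inexact setting, with seven inequalities and an algebraic verification supported by symbolic notebooks. Our proof is nearest to this route, and removes its computation: the weights come from $\ell$ being affine, and the sign check becomes the position of $p_k$ on the segment $[x_{k+1},y_k]$.

Finally, the test $F(z)\le\ell(p)$ has a known counterpart. Let $v\in\partial_\eta F(z)$ and $\ell=F(z)+\langle v,\cdot-z\rangle-\eta$. In Lemma 3.1 put $y=(1-\alpha)x+\alpha\nu$ and $\lambda=\alpha^2/\hat A$, with $\alpha>0$. Then $p=y-\lambda v/2$, and the test is equivalent to

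$$\|\lambda v+z-y\|^2+2\lambda\eta\le\|z-y\|^2.$$

This is the relative error criterion of Monteiro and Svaiter [11], with their parameter $\sigma$ equal to $1$. Lemma 3.1 therefore gives the energy inequality under that criterion as well.
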